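\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Lg}{lg}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\bL}{\mathbf L}
\newcommand{\one}{\mathbf 1}
\newcommand{\uL}{\underline\Lambda}
\newcommand{\sa}{\mathsf a}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks

\begin{document}
\title{Iterated Logarithms in the Penalization of a Singular BSDE System\\ for Optimal Liquidation with Regime Switching}
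\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal liquidation with a dark pool and finitely many regimes when the terminal position is charged a quadratic penalty of size $L$ in some regimes only. Let $D$ be the largest number of switches needed to reach a penalized regime from a regime that the chain can visit. For bounded non-Markovian coefficients, with price impact bounded away from zero, we prove that the value converges to that of the fully constrained problem if and only if $D<\infty$. The error then lies between two negative powers of the $D$-fold iterated logarithm of $L$. If the price impact also satisfies a Dini condition at maturity, the error is equivalent to a positive constant divided by this iterated logarithm. Under the same condition we identify the constant, the unsold position in each regime and, for $D\ge1$, the limit law of the $D$ last-moment switches through which the penalty is paid. The error estimates follow from results on the associated system of BSDEs with an arbitrary vector of terminal penalties.
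\end{abstract}

{\bf AMS Subject Classification:} 93E20, 60H10, 60J27, 91G80

{\bf Keywords:} optimal liquidation, regime switching, singular terminal value, penalization, iterated logarithm

\section{Introduction and overview}

An investor controls her position
\begin{equation}\label{state}
X_t=1-\int_0^t\xi_s\dd s-\int_0^t\int_\cE\beta_s(e)N(\mathrm ds,\mathrm de)
\end{equation}
at the running cost
\[
J(\xi,\beta)=\E\left[\int_0^T\left(\eta_t^{\alpha_{t-}}\xi_t^2+\lambda_t^{\alpha_{t-}}X_t^2+\int_\cE\gamma_t^{\alpha_{t-}}(e)\beta_t(e)^2\nu(\mathrm de)\right)\dd t\right].
\]
Given a vector $\bL=(L^1,\dots,L^\ell)\in[0,\infty)^\ell$, she solves
\begin{equation}\label{cost}
J(\xi,\beta)+\E\left[L^{\alpha_T}X_T^2\right]\rightarrow\min_{\xi,\beta}.
\end{equation}
The Markov chain $\alpha$ has $\ell$ states and describes the market regime. The control $\xi$ is the trading rate on an exchange, and $\beta$ is an order in a dark pool, filled at the atoms of a Poisson random measure $N$. The coefficients $\eta$, $\lambda$ and $\gamma$ measure price impact, inventory risk and adverse selection. The initial position is normalized to one by homogeneity.

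Fu, Shi and Xu \cite{FSX} introduced this model with the constraint $X_T=0$. They characterized its value $Y_0^{i_0}$, where $i_0$ is the initial regime, by a system of $\ell$ BSDEs whose terminal values are all $+\infty$. They constructed the solution $Y$ from the solutions $Y^{\bL}$ with terminal value $\bL=(L,\dots,L)$, letting $L\to\infty$. For a system one can also send only some of the terminal values to infinity. This describes, for instance, a mandate to close the position only if the market ends in a stressed regime. We ask: {\it how strongly is a penalty imposed in one regime felt in the others, and how large must it be to enforce liquidation there?}

Penalization is a standard way to construct solutions with singular terminal values; see \cite{AJK,KP,Popier06}, and \cite{FRSX} for a recent multi-asset model with dark pools. Constraints that bind only on an event are treated by Kruse and Popier \cite{KP} and Bank and Vo\ss\ \cite{BV}, and random linear constraints by Ackermann et al.\ \cite{AKPP}. The limit is usually obtained by monotonicity, and Ackermann, Kruse and Popier \cite{AKP} point out that its rate is not known. A second line of work expands the singular solution of a scalar equation near maturity, under regularity assumptions on $\eta$; see Graewe et al.\ \cite{GHS}, Graewe and Popier \cite{GP} and again \cite{AKP}. These expansions concern a terminal value that is identically $+\infty$.

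The work closest to our question is that of Cacitti-Holland, Denis and Popier \cite{CDP}. For a quadratic driver and a terminal value that is infinite when a Poisson process ends above a threshold, they showed that the minimal supersolution explodes almost surely. The observation that jumps propagate a terminal singularity, and that the quadratic case is critical for this, is therefore theirs. It rests on the divergence of $\int^T\mathrm dt/(T-t)$, which also underlies the reachability criterion of Bank, Soner and Vo\ss\ \cite{BSV}. Our aim is to quantify the propagation in the non-Markovian model of \cite{FSX}.

Our contribution has three parts. To describe them, let $\bL=L\one_\cS$ for a set $\cS$ of regimes. Let $d(i)$ be the least number of switches leading from $i$ to $\cS$, and let $D$ be the maximum of $d$ over the regimes accessible from $i_0$. Write $\Lg_k$ for the $k$-fold iterated logarithm.

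First, under the assumptions of \cite{FSX} alone, $Y_0^{\bL,i_0}\to Y_0^{i_0}$ if and only if $D<\infty$. In that case, for some $c,C,\mu>0$,
\[
\frac{c}{\Lg_DL}\le Y_0^{i_0}-Y_0^{\bL,i_0}\le\frac{C}{(\Lg_DL)^\mu}.
\]
Thus a small error $\varepsilon$ requires a penalty of at least $\exp(\cdots\exp(c/\varepsilon))$, with $D$ exponentials. In a three-regime model where the calm regime leads to the stressed one only through an intermediate one, we have $D=2$, and $\Lg_2L$ is about $5.4$ for $L=10^{100}$.

Second, if $D<\infty$ and $\eta$ satisfies a Dini condition at $T$ (Assumption \ref{ass2}), then
\[
Y_0^{i_0}-Y_0^{\bL,i_0}\sim\frac{\mathfrak c}{\Lg_DL},
\]
where $\mathfrak c>0$ is expressed through the final trading rate of the constrained problem. The unsold position, multiplied by $\Lg_{d(\alpha_T)}L$, has a nontrivial limit. These results, like the first, are derived for arbitrary penalty vectors; see Theorems \ref{thm:rough} and \ref{thm:sharp}. The case $D=0$ gives the exact rate of the scheme used in \cite{FSX}.

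Third, under the Dini condition and for $1\le D<\infty$, the optimal position $X^\bL$ satisfies
\[
\E\left[(X^\bL_T)^2\one_{\{\alpha_T\in\cS\}}\right]\sim\frac{\mathfrak c}{\Lg_0L\,\cdots\,\Lg_{D-1}L\,(\Lg_DL)^2}.
\]
This expectation is carried by paths that run from distance $D$ to $\cS$ just before maturity, on $D$ different time scales. Theorem \ref{thm:cascade} gives the joint limit law of their switching times. To our knowledge, this hierarchy of iterated logarithms is new even for constant coefficients.

The mechanism is as follows. A regime $j$ that feels a penalty $\Lambda^j$ has $Y_t^{\bL,j}$ of order $1/(T-t+1/\Lambda^j)$. A regime $i$ that can switch to $j$ receives the time integral of this function, which is of order $\log\Lambda^j$. Almost all of it is received so close to $T$ that the quadratic term in the $i$-th equation has no time to act. It therefore works as a terminal penalty for regime $i$, and the process repeats. We control these nested boundary layers by comparison arguments, and we transfer the estimates to time $0$ by a martingale identity.

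After fixing the notation, we treat problem \eqref{cost} in Section \ref{sec:penalized}. Section \ref{sec:rough} contains the estimates that need only bounded coefficients. Section \ref{sec:sharp} contains the exact asymptotics. The comparison principle is proved in the appendix.

\subsection*{Notation}

{\bf Driving processes.} Let $W$ be a Brownian motion in $\R^n$. Let $N$ be a Poisson random measure with marks in a Borel subset $\cE$ of a Euclidean space and with intensity $\nu(\mathrm de)\dd t$, where $\nu(\cE)<\infty$. Its compensated version is $\widetilde N$. The chain $\alpha$ has state space $\cM=\{1,\dots,\ell\}$, generator $Q=(q^{ij})$ and initial state $i_0$. These three processes are independent.

{\bf The graph of regimes.} We write $i\to j$ if $i\ne j$ and $q^{ij}>0$. The length of a shortest directed path from $i$ to $j$ is $d(i,j)\in\{0,1,\dots,\infty\}$. We discard the regimes that the chain cannot visit, so that $d(i_0,j)<\infty$ for all $j$. We fix $q_\star,q^\star>0$ such that $q^{ij}\ge q_\star$ whenever $i\to j$, and $|q^{ii}|\le q^\star$ for all $i$.

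{\bf Filtrations and strategies.} The augmented filtrations generated by $(W,N)$ and by $(W,N,\alpha)$ are $\mathbb G=(\mathcal G_t)$ and $\mathbb F$, and $\E_t:=\E[\,\cdot\mid\mathcal G_t]$. Strategies $(\xi,\beta)$ are $\mathbb F$-predictable and square integrable.

{\bf Drivers.} A c\`adl\`ag $\mathbb G$-adapted process $U$ with square integrable supremum is said to {\it have driver $F$} on a compact interval if, on that interval,
\[
-\mathrm dU_t=F_t\dd t-Z_t^\top\dd W_t-\int_\cE\Psi_t(e)\widetilde N(\mathrm dt,\mathrm de)
\]
with square integrable $F,Z,\Psi$. We then put $\widehat U_t(e):=U_{t-}+\Psi_t(e)$. At an atom $(t,e)$ of $N$ we have $\widehat U_t(e)=U_t$. If $U\ge0$, the predictable set $\{\widehat U<0\}$ is not charged by $N$, hence not by its compensator. By linearity, any inequality between such processes also holds a.e.\ between their hats.

{\bf Convention.} Throughout, $\tau:=T-t$. The positive constants $c,C$, and those implicit in $O(\cdot)$, are deterministic and may change from line to line. They depend on the model but not on $\bL$ or $t$. Inequalities involving the coefficients hold almost everywhere. Limits in $\bL$ are taken along an arbitrary fixed sequence.

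We always work under the assumption of \cite{FSX}.
\begin{ass}\label{ass1}
The coefficients are $\mathbb G$-predictable, and there are constants such that $0<\eta_\star\le\eta^i\le\eta^\star$, $0\le\lambda^i\le\lambda^\star$ and $0\le\gamma^i\le\gamma^\star$ for all $i\in\cM$.
\end{ass}

\section{The penalized stochastic control problem}\label{sec:penalized}

Define
\[
\theta^i_t(e,u):=\frac{u}{\gamma^i_t(e)+u}\one_{\{u>0\}},\qquad g^i_t(e,u):=u\,\theta^i_t(e,u).
\]
Both functions are nondecreasing in $u$. Moreover, $0\le\theta^i\le1$ and $g^i$ is $1$-Lipschitz in $u$. For a vector $U=(U^i)_{i\in\cM}$ of processes with drivers, let
\begin{equation}\label{driver}
f^i_t(U):=\lambda^i_t-\frac{(U^i_t)^2}{\eta^i_t}-\int_\cE g^i_t\big(e,\widehat U^i_t(e)\big)\nu(\mathrm de)+\sum_{j=1}^\ell q^{ij}U^j_t .
\end{equation}
The BSDE system of \cite{FSX} is
\begin{equation}\label{BSDE}
-\mathrm dU^i_t=f^i_t(U)\dd t-(Z^i_t)^\top\dd W_t-\int_\cE\Psi^i_t(e)\widetilde N(\mathrm dt,\mathrm de),\qquad i\in\cM.
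\end{equation}
With a nonnegative solution $U$ we associate the position process
\begin{equation}\label{position}
t\mapsto\exp\left(-\int_0^t\frac{U_r^{\alpha_r}}{\eta_r^{\alpha_r}}\dd r\right)\prod_{(r,e):\,r\le t}\Big(1-\theta_r^{\alpha_{r-}}\big(e,\widehat U_r^{\alpha_{r-}}(e)\big)\Big),
\end{equation}
where the product runs over the atoms of $N$. We use the following known result.

\begin{theorem}[{\cite[Theorem 3.2 and its proof, Theorems 4.1 and 4.2]{FSX}}]\label{thm:FSX}
There is a unique positive $Y$ that solves \eqref{BSDE} on $[0,t]$ for every $t<T$ and satisfies $\lim_{t\nearrow T}Y^i_t=\infty$ for all $i$. It obeys
\begin{equation}\label{Ybounds}
c/\tau\le Y^i_t\le C/\tau.
\end{equation}
The minimum of $J$ under the constraint $X_T=0$ is $Y_0^{i_0}$, and it is attained by the position associated with $Y$.
\end{theorem}

The next proposition is of a familiar type; compare \cite[Proposition 3.3]{FSX} and \cite{HSX}. The appendix proves the version we need.

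\begin{proposition}\label{prop:comparison}
Let $0\le t<s\le T$.
\begin{enumerate}
\item[(i)] Let $U$ have driver $H-aU-\int_\cE\vartheta\,\widehat U\dd\nu$ on $[t,s]$, where $a\ge0$ is bounded and $\vartheta$ is predictable with values in $[0,1]$. Then $U_t=\E_t[\Gamma_sU_s+\int_t^s\Gamma_rH_r\dd r]$ for a process $\Gamma$ with values in $[0,1]$.
\item[(ii)] For $i\in\cM$, let $U^i,V^i$ be bounded and nonnegative, with drivers $F^i\le f^i(U)$ and $G^i\ge f^i(V)$ on $[t,s]$. If $U^i_s\le V^i_s$ for all $i$, then $U^i\le V^i$ on $[t,s]$ for all $i$.
\item[(iii)] For every $\bL\in[0,\infty)^\ell$, the system \eqref{BSDE} has a unique bounded nonnegative solution $Y^\bL$ on $[0,T]$ with $Y^{\bL,i}_T=L^i$.
\end{enumerate}
\end{proposition}

For any strategy with position $X$, apply It\^o's formula to $Y^{\bL,\alpha}X^2$ and complete the squares, as in \cite{FSX}. Since $Y^\bL$ is bounded and $\sup_t|X_t|$ is square integrable, localization gives
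\[
J(\xi,\beta)+\E\big[L^{\alpha_T}X_T^2\big]=Y_0^{\bL,i_0}+\E\int_0^T\left(\eta\Big(\xi-\frac{Y^\bL}{\eta}X\Big)^2+\int_\cE(\gamma+\widehat Y^\bL)\big(\beta-\theta(\widehat Y^\bL)X\big)^2\dd\nu\right)\dd t,
\]
with all terms evaluated in the current regime. Hence the value of \eqref{cost} is $Y_0^{\bL,i_0}$, and the position associated with $Y^\bL$ is optimal.

From now on $X$ and $X^\bL$ denote the positions \eqref{position} associated with $Y$ and $Y^\bL$. By \eqref{Ybounds}, $Y^\bL_s\le Y_s$ for $s$ close to $T$. Proposition \ref{prop:comparison}(ii) and \eqref{position} then give
\begin{equation}\label{order}
0\le Y^{\bL,i}\le Y^i,\qquad 0\le X\le X^\bL\le1\qquad\text{on }[0,T).
\end{equation}
Part (i) of the next lemma is a stochastic form of the classical formula for the difference of two solutions of a Riccati equation.

\begin{lemma}\label{lem:mart}
The following hold on $[0,T)$.
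\begin{enumerate}
\item[(i)] $Y_0^{i_0}-Y_0^{\bL,i_0}=\E\big[(Y_t^{\alpha_t}-Y_t^{\bL,\alpha_t})X_tX^\bL_t\big]$.
\item[(ii)] The function $R(t):=\E[Y_t^{\bL,\alpha_t}(X^\bL_t)^2]$ is absolutely continuous, and $R'(t)\le-\E[(Y_t^{\bL,\alpha_t}X^\bL_t)^2]/\eta^\star$ a.e.
\item[(iii)] For every $j\in\cM$ and $t\ge T/2$, we have $p_j(t):=\E[Y^j_tX_t\one_{\{\alpha_t=j\}}]\ge c$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work on a compact subinterval of $[0,T)$. Let $U^i$ be bounded with bounded driver $F^i$. Let $\mathrm d\Gamma_t=-\Gamma_{t-}(a_t^{\alpha_{t-}}\dd t+\int_\cE\vartheta_t^{\alpha_{t-}}(e)N(\mathrm dt,\mathrm de))$ and $\Gamma_0=1$, with $a^i$ bounded and $0\le\vartheta^i\le1$. The chain is independent of $\mathbb G$ and has no jump in common with $N$. By It\^o's formula, $\Gamma U^\alpha+\int_0^\cdot\Gamma_rB_r^{\alpha_r}\dd r$ is therefore a bounded $\mathbb F$-martingale, where
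\[
B^i:=F^i-\sum_kq^{ik}U^k+a^iU^i+\int_\cE\vartheta^i\,\widehat U^i\dd\nu .
\]
Abbreviate $u=\widehat Y^i$, $v=\widehat Y^{\bL,i}$, $\theta=\theta^i(u)$ and $\theta'=\theta^i(v)$.

(i) Take $U=Y-Y^\bL$ and $\Gamma=XX^\bL$, so that $a^i=(Y^i+Y^{\bL,i})/\eta^i$ and $\vartheta^i=1-(1-\theta)(1-\theta')$. Then
\[
B^i=\int_\cE\big((1-\theta)u\,\theta'-(1-\theta')v\,\theta\big)\dd\nu=0,
\]
because $(1-\theta)u=\gamma^i\theta$ and $(1-\theta')v=\gamma^i\theta'$.

(ii) Take $U=Y^\bL$ and $\Gamma=(X^\bL)^2$. Then $B^i=\lambda^i+(Y^{\bL,i})^2/\eta^i+\int_\cE\theta'(1-\theta')v\dd\nu\ge(Y^{\bL,i})^2/\eta^\star$.

(iii) Take $U^i=\one_{\{i=j\}}Y^j$ and $\Gamma=X$. Then $B^i=-q^{ij}Y^j$ for $i\ne j$, and $B^j=\lambda^j+\sum_{k\ne j}q^{jk}Y^k$. By \eqref{Ybounds}, the components of $Y$ are comparable and bounded away from zero. Hence
\[
p_j'\ge c\sum_{i\ne j}q^{ij}p_i-Cp_j.
\]
Since $p_{i_0}(0)>0$, induction along a shortest path from $i_0$ to $j$ gives $p_j(t)\ge c\,t^{d(i_0,j)}$.
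\end{proof}

\section{The convergence result for the penalized BSDE system}\label{sec:rough}

We truncate the iterated logarithms from below:
\[
\Lg_0x:=\max\{3,x\},\qquad\Lg_{k+1}x:=\max\{3,\log\Lg_kx\},\qquad\Lg_\infty x:=3.
\]
The {\it effective penalties} generated by $\bL$ are
\[
\Lambda^i:=\max_{j\in\cM}\Lg_{d(i,j)}L^j,\qquad\uL:=\min_{i\in\cM}\Lambda^i.
\]
We also put $\delta_i:=(\Lambda^i)^{-2}$. Since $\Lg_kx$ is nonincreasing in $k$, the maximum defining $\Lambda^i$ may be taken over all directed walks from $i$. Splitting off the first step yields
\begin{equation}\label{recursion}
\Lambda^i=\max\Big\{3,\ L^i,\ \max_{j:\,i\to j}\log\Lambda^j\Big\}.
\end{equation}

\begin{theorem}\label{thm:rough}
Under Assumption \ref{ass1}, there are constants $c,C,\mu>0$ and $\Lambda_*>\max\{3,1/T\}$ such that the following hold for every $\bL\in[0,\infty)^\ell$ and $i\in\cM$.
\begin{enumerate}
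\item[(i)] $Y_t^{\bL,i}\le\dfrac{C}{T-t+1/\Lambda^i}$ for $t\in[0,T]$.
\item[(ii)] If $\Lambda^i\ge\Lambda_*$, then $Y_t^{\bL,i}\ge\dfrac{c}{T-t+1/\Lambda^i}$ for $t\in[0,T-\delta_i]$.
\item[(iii)] $c\,\uL^{-1}\le Y_0^{i_0}-Y_0^{\bL,i_0}\le C\,\uL^{-\mu}$.
\end{enumerate}
\end{theorem}

The proof uses a lemma that carries a lower bound backwards in time. We state it in a form that will also serve in Section \ref{sec:sharp}.

\begin{lemma}\label{lem:lower}
Fix $i\in\cM$. Let $m$ be a $\mathbb G$-martingale with values in $[\eta_\star,\eta^\star]$, and let $\omega$ be a bounded nondecreasing function with $|\eta^i_t-m_t|\le\omega(T-t)$. Suppose that $Y^{\bL,i}_{T-\delta}\ge y$ for constants $\delta\in(0,T)$ and $y>0$. Then, with $C$ independent of $\delta$ and $y$,
\begin{equation}\label{lower-general}
Y_t^{\bL,i}\ge\frac{m_t}{\tau+C\big(1/y+\tau^2+\tau\omega(\tau)\big)},\qquad t\le T-\delta.
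\end{equation}
In particular, the choice $m\equiv\eta_\star$, $\omega\equiv\eta^\star$ gives a constant $c_0>0$ such that
\begin{equation}\label{lower-rough}
Y_t^{\bL,i}\ge\frac{c_0}{\tau+1/y},\qquad t\le T-\delta.
\end{equation}
\end{lemma}
\begin{proof}
Put $k:=q^\star+\nu(\cE)\eta^\star/\eta_\star$, and let $\psi$ solve $\psi'=1+\omega/\eta_\star+k\psi$ on $[\delta,T]$ with $\psi(\delta)=\eta^\star/y$. Define $U^i_t:=m_t/\psi(\tau)$, and $U^j:=0$ for $j\ne i$. We have $m/\eta^i\le1+\omega/\eta_\star$ and $g^i(\widehat U^i)\le\eta^\star/\psi$. Therefore
\[
f^i(U)\ge-\frac{m}{\psi^2}\Big(1+\frac{\omega}{\eta_\star}+k\psi\Big)=-\frac{m\psi'}{\psi^2},
\]
and the right-hand side is the driver of $U^i$. For $j\ne i$ we have $f^j(U)\ge0$. Since $U^i_{T-\delta}\le y$, Proposition \ref{prop:comparison}(ii) gives $Y^{\bL,i}\ge U^i$ on $[0,T-\delta]$. Finally, $\psi(\tau)\le\exp(k\tau)\big(\eta^\star/y+\tau+\tau\omega(\tau)/\eta_\star\big)$, which implies \eqref{lower-general}.
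\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
{\bf The upper bound for $Y^{\bL,i}$.} Let $M:=\max\{1,\max_i\|Y^{\bL,i}\|_\infty/\Lambda^i\}$, which is finite. Drop the nonpositive terms of \eqref{driver} and use \eqref{Ybounds} and \eqref{order}:
\[
Y_t^{\bL,i}\le L^i+\lambda^\star T+\sum_{j:\,i\to j}q^{ij}\int_0^T\min\Big\{M\Lambda^j,\frac C\sigma\Big\}\dd\sigma\le L^i+C\Big(1+\log M+\sum_{j:\,i\to j}q^{ij}\log\Lambda^j\Big).
\]
By \eqref{recursion}, this is at most $C(1+\log M)\Lambda^i$. Thus $M\le C(1+\log M)$, and so $M\le C$. Together with $Y_t^{\bL,i}\le C/\tau$, this proves (i).

{\bf The lower bound for $Y^{\bL,i}$.} By (i), all terms of $f^i(Y^\bL)$ other than $\sum_{j\ne i}q^{ij}Y^{\bL,j}$ are $O((\Lambda^i)^2)$. Hence, if $\delta_i<T$,
\begin{equation}\label{layer}
Y^{\bL,i}_{T-\delta_i}=L^i+\sum_{j:\,i\to j}q^{ij}\,\E_{T-\delta_i}\left[\int_{T-\delta_i}^TY_r^{\bL,j}\dd r\right]+O(1).
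\end{equation}
Let $c_1:=\frac12\min\{1,q_\star c_0\}$. We claim that, for $\Lambda_*$ large enough,
\begin{equation}\label{claim}
Y^{\bL,i}_{T-\delta_i}\ge c_1\Lambda^i\qquad\text{whenever }\Lambda^i\ge\Lambda_*.
\end{equation}
We argue by induction, taking the regimes in decreasing order of $\Lambda^i$. If $\Lambda^i=L^i$, then \eqref{layer} gives $Y^{\bL,i}_{T-\delta_i}\ge\Lambda^i-C$. Otherwise, by \eqref{recursion}, $\Lambda^i=\log\Lambda^j$ for some $j$ with $i\to j$. As $\Lambda^j>\Lambda^i$, the claim holds for $j$. By \eqref{lower-rough}, \eqref{layer} and $\delta_j\le1/(c_1\Lambda^j)$,
\begin{align*}
Y^{\bL,i}_{T-\delta_i}&\ge q_\star c_0\int_{\delta_j}^{\delta_i}\frac{\mathrm d\sigma}{\sigma+1/(c_1\Lambda^j)}-C\ge q_\star c_0\log\frac{c_1\Lambda^j\delta_i}{2}-C\\
&=q_\star c_0\Big(\Lambda^i-2\log\Lambda^i+\log\frac{c_1}2\Big)-C.
\end{align*}
In both cases the bound is at least $c_1\Lambda^i$ once $\Lambda^i$ exceeds a threshold independent of $\bL$. This proves \eqref{claim}, and (ii) follows from \eqref{lower-rough}.

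{\bf The upper bound for the error.} After enlarging $C$, we may assume $\uL\ge\Lambda_*$. Put $t^*:=T-1/\uL$. By (ii), $Y_t^{\bL,i}\ge c/\tau$ for all $i$ and all $t\le t^*$. Lemma \ref{lem:mart}(ii) gives $R'\le-\mu R/\tau$ on $[0,t^*]$ for some $\mu>0$. Since $R(0)\le Y_0^{i_0}$, we get $R(t^*)\le C\uL^{-\mu}$. Moreover, $Y^i_{t^*}\le CY^{\bL,i}_{t^*}$. By Lemma \ref{lem:mart}(i) and \eqref{order},
\[
Y_0^{i_0}-Y_0^{\bL,i_0}\le\E\big[Y_{t^*}^{\alpha_{t^*}}(X^\bL_{t^*})^2\big]\le CR(t^*)\le C\uL^{-\mu}.
\]

{\bf The lower bound for the error.} Choose $j$ with $\Lambda^j=\uL$, and choose $t$ with $\tau=\epsilon/\uL$. By (i) and \eqref{Ybounds}, we can fix $\epsilon\in(0,T]$, independently of $\bL$, so that $Y_t^{\bL,j}\le\frac12Y^j_t$. Note that $t\ge T/2$. Lemma \ref{lem:mart}, \eqref{order} and Jensen's inequality yield
\[
Y_0^{i_0}-Y_0^{\bL,i_0}\ge\tfrac12\E\big[Y^j_tX_t^2\one_{\{\alpha_t=j\}}\big]\ge c\,\tau\,\E\big[(Y^j_tX_t)^2\one_{\{\alpha_t=j\}}\big]\ge c\,\tau\,p_j(t)^2\ge c\,\uL^{-1}.\qedhere
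\]
\end{proof}

For a nonempty set $\cS\subseteq\cM$, define
\[
d(i):=\min_{j\in\cS}d(i,j),\qquad D:=\max_{i\in\cM}d(i).
\]
For $\varepsilon\ge0$, let $V_\cS(\varepsilon)$ be the infimum of $J(\xi,\beta)$ over the strategies whose position $X^{\xi,\beta}$ satisfies $\E[(X^{\xi,\beta}_T)^2\one_{\{\alpha_T\in\cS\}}]\le\varepsilon$.

\begin{corollary}\label{cor:rough}
Let Assumption \ref{ass1} hold and let $\bL=L\one_\cS$. Then $Y_0^{\bL,i_0}\to Y_0^{i_0}$ as $L\to\infty$ if and only if $D<\infty$. In that case $V_\cS(0)=Y_0^{i_0}$, and
\[
c\,(\Lg_DL)^{-1}\le Y_0^{i_0}-Y_0^{\bL,i_0}\le C\,(\Lg_DL)^{-\mu}.
\]
\end{corollary}
\begin{proof}
Here $\Lambda^i=\Lg_{d(i)}L$ and $\uL=\Lg_DL$. Apply Theorem \ref{thm:rough}(iii), and note that $Y_0^{\bL,i_0}\le V_\cS(0)\le Y_0^{i_0}$.
\end{proof}

\section{The exact rate of convergence and the paths that pay the penalty}\label{sec:sharp}

In this section we also assume some regularity of the price impact at maturity.

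\begin{ass}\label{ass2}
There are $\mathcal G_T$-measurable random variables $\bar\eta^i$ with values in $[\eta_\star,\eta^\star]$, and a bounded nondecreasing function $\omega$ with $\int_0^T\omega(\sigma)\sigma^{-1}\dd\sigma<\infty$, such that
\[
|\eta^i_t-m^i_t|\le\omega(T-t),\qquad\text{where }m^i_t:=\E_t[\bar\eta^i],\quad i\in\cM.
\]
\end{ass}

The assumption holds for deterministic H\"older continuous $\eta^i$. It also holds, with $\omega$ linear, if each $\eta^i$ is the sum of a martingale and the time integral of a bounded process. This includes the It\^o processes considered in \cite{AKP}. No regularity is required of $\lambda$ or $\gamma$. Note that $\omega(0+)=0$. Since $\mathcal G_{T-}=\mathcal G_T$, martingale convergence gives, a.s.\ as $t\nearrow T$,
\begin{equation}\label{mconv}
m^i_t\to\bar\eta^i,\qquad v_t:=\sum_{j\in\cM}\Big(\E_t\big[(\bar\eta^j)^2\big]-(m^j_t)^2\Big)^{1/2}\to0.
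\end{equation}

\subsection{The value and the terminal position}

The precise form of the effective penalty is the random variable
\begin{equation}\label{K}
K^i:=L^i+\sum_{j:\,i\to j}q^{ij}\,\bar\eta^j\log\Lambda^j .
\end{equation}
By \eqref{recursion}, $c\Lambda^i\le K^i\le C\Lambda^i$ whenever $\Lambda^i>3$.

\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{ass1} and \ref{ass2} hold.
\begin{enumerate}
\item[(i)] The limit
\[
P:=\lim_{t\nearrow T}Y_t^{\alpha_t}X_t=\bar\eta^{\alpha_T}\lim_{t\nearrow T}\frac{X_t}{T-t}
\]
exists a.s.\ and is bounded, and $\E[P\one_{\{\alpha_T=j\}}]>0$ for every $j\in\cM$.
\item[(ii)] For all $\bL$, $i\in\cM$ and $t<T$,
\begin{equation}\label{uniform}
0\le Y^i_t-Y_t^{\bL,i}\le\frac{C}{\uL\,(T-t)^2}.
\end{equation}
\item[(iii)] Along every sequence of penalty vectors with $\uL\to\infty$,
\[
K^{\alpha_T}X^\bL_T\to P\quad\text{a.s.},\qquad Y_0^{i_0}-Y_0^{\bL,i_0}\sim\E\left[\frac{P^2}{K^{\alpha_T}}\right].
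\]
\end{enumerate}
\end{theorem}

We first describe $Y^{\bL,i}$ for $\tau$ much larger than $1/\Lambda^i$, then for $\tau$ of order $1/\Lambda^i$, and finally we match the two descriptions. Put
\[
\varrho(\tau):=1+\frac{\omega(\tau)}\tau,\qquad\zeta^i_t:=\frac{Y^i_t}{\eta^i_t}-\frac1\tau.
\]
The function $\varrho$ is integrable on $(0,T)$.

\begin{lemma}\label{lem:outer}
If $\uL\ge\Lambda_*$, then for all $i\in\cM$ and $t<T$,
\begin{equation}\label{outer}
\frac{m^i_t}\tau-C\varrho(\tau)-\frac{C}{\Lambda^i\tau^2}\le Y_t^{\bL,i}\le Y^i_t\le\frac{m^i_t}\tau+C\varrho(\tau).
\end{equation}
Moreover, $|\zeta^i_t|\le C\varrho(\tau)$, and \eqref{uniform} holds for all $\bL$.
\end{lemma}
\begin{proof}
The process $\tau^2Y^i_t$ tends to zero uniformly as $t\nearrow T$. Its driver is $2\tau Y^i+\tau^2f^i(Y)$. This is at most $\eta^i+C\tau$, by \eqref{Ybounds} and the inequality $2x-x^2/\eta\le\eta$. Hence
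\[
\tau^2Y^i_t\le\tau m^i_t+\tau\omega(\tau)+C\tau^2,
\]
which is the upper bound in \eqref{outer}. For $\tau\ge\delta_i$, the lower bound follows from \eqref{claim}, \eqref{lower-general} and $1/(\tau+x)\ge1/\tau-x/\tau^2$. For $\tau<\delta_i$, its left-hand side is negative if $C\ge\eta^\star$.

Letting $\uL\to\infty$ in \eqref{outer} gives $|Y^i_t-m^i_t/\tau|\le C\varrho(\tau)$, and hence the bound on $\zeta^i$. Dividing \eqref{outer} by $\eta^i$, we also obtain, for any $\Lambda\le\Lambda^i$,
\begin{equation}\label{rate}
\frac{Y_t^{\bL,i}}{\eta^i_t}\ge a_\Lambda(\tau):=\frac1\tau-C\varrho(\tau)-\frac{C}{\Lambda\tau^2},\qquad\text{where}\quad\exp\left(-\int_{1/\Lambda}^ba_\Lambda(\sigma)\dd\sigma\right)\le\frac{C}{\Lambda b}
\end{equation}
for $1/\Lambda\le b\le T$.

If $\uL<\Lambda_*$ or $\tau\le1/\uL$, then \eqref{uniform} follows from \eqref{Ybounds}. Otherwise, let $z$ solve $z'=-2a_{\uL}z$ on $[1/\uL,T]$ with $z(1/\uL)=C\uL$, where $C$ is the constant in \eqref{Ybounds}. Put $V^i_t:=Y_t^{\bL,i}+z(\tau)$. Since $g^i$ is nondecreasing and the rows of $Q$ sum to zero,
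\[
f^i(V)\le f^i(Y^\bL)-2\frac{Y^{\bL,i}}{\eta^i}z\le f^i(Y^\bL)+z'.
\]
The right-hand side is the driver of $V^i$. Proposition \ref{prop:comparison}(ii) gives $Y^i\le V^i$ on $[0,T-1/\uL]$, and \eqref{rate} gives $z(\tau)\le C/(\uL\tau^2)$.
\end{proof}

\begin{lemma}\label{lem:inner}
Let $\uL\ge\Lambda_*$ and $K^i_t:=\E_t[K^i]$. Then, a.s., for all $t<T-\delta_i$,
\[
\left|Y_t^{\bL,i}-\frac{m^i_t}{\tau+m^i_t/K^i_t}\right|\le C\Big(\log\Lambda^i+\Lambda^iv_t+(\Lambda^i)^2\tau\omega(\tau)\Big).
\]
\end{lemma}
\begin{proof}
Put $s:=T-\delta_i$.

{\bf Step 1: the value at time $s$.} We evaluate the integrals in \eqref{layer}. By Theorem \ref{thm:rough}(i), the times $r$ with $T-r\le1/\Lambda^j$ contribute $O(1)$. At the remaining times we use \eqref{outer} for regime $j$, whose error terms integrate to $O(1)$. Since $m^j$ is a martingale,
\[
\E_s\left[\int_s^TY_r^{\bL,j}\dd r\right]=m^j_s\log^+(\delta_i\Lambda^j)+O(1).
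\]
As $|\log^+(\delta_i\Lambda^j)-\log\Lambda^j|\le2\log\Lambda^i$, it follows that
\begin{equation}\label{matching}
|Y_s^{\bL,i}-K^i_s|\le C\log\Lambda^i.
\end{equation}

{\bf Step 2: from $s$ to $t$.} Fix $t<s$. The variable $\epsilon:=m^i_t/K^i_t$ is $\mathcal G_t$-measurable, and $c/\Lambda^i\le\epsilon\le C/\Lambda^i$. For $r\in[t,s]$, put $b_r:=1/(T-r+\epsilon)$ and $\Delta_r:=Y_r^{\bL,i}-m^i_rb_r$. The driver of $\Delta$ is
\[
f^i(Y^\bL)+m^ib^2=H-\Big(\frac{Y^{\bL,i}}{m^i}+b\Big)\Delta,\qquad H:=f^i(Y^\bL)+\frac{(Y^{\bL,i})^2}{m^i}.
\]
By Theorem \ref{thm:rough}(i), $|H_r|\le C/(T-r)+C(\Lambda^i)^2\omega(\tau)$. Proposition \ref{prop:comparison}(i) yields
\[
|\Delta_t|\le\E_t|\Delta_s|+C\log\Lambda^i+C(\Lambda^i)^2\tau\omega(\tau).
\]
Next, by \eqref{matching}, \eqref{K}, \eqref{recursion} and $\delta_i/\epsilon^2\le C$,
\[
|\Delta_s|\le|Y_s^{\bL,i}-K^i_s|+|K^i_s-K^i_t|+\left|\frac{m^i_t}{\epsilon}-\frac{m^i_s}{\delta_i+\epsilon}\right|\le C\log\Lambda^i+C\Lambda^i\sum_{j\in\cM}|m^j_s-m^j_t|.
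\]
The conditional expectation of the last sum is at most $v_t$. This proves the bound for each fixed $t$, hence a.s.\ for all rational $t$. It extends to all $t<s$ because the processes are right-continuous and $\omega$ is nondecreasing.
\end{proof}

Formula \eqref{position} makes sense when $\alpha$ is replaced by any c\`adl\`ag path $\sa:[0,T]\to\cM$. We write $X^\bL_T[\sa]$ for the resulting terminal position. We write $\Pi^\bL[\sa]$ and $\Pi[\sa]$ for the products in \eqref{position}, taken over all atoms before $T$, that correspond to $Y^\bL$ and to $Y$. Finally, put
\[
\chi[\sa]:=\exp\left(-\int_0^T\zeta_t^{\sa_t}\dd t\right)\Pi[\sa]\le C,\qquad\phi^i(\tau):=\frac1{\tau+\bar\eta^i/K^i}.
\]

\begin{lemma}\label{lem:composite}
Let $\uL\to\infty$. For almost every realization of $(W,N)$, uniformly in the path $\sa$,
\[
X^\bL_T[\sa]=\exp\left(-\int_0^T\phi^{\sa_t}(T-t)\dd t\right)\big(\chi[\sa]+o(1)\big).
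\]
\end{lemma}
\begin{proof}
Almost surely, $N$ has finitely many atoms $(t,e)$ in $[0,T]\times\cE$, and none with $t=T$. At each of them, $\widehat Y^{\bL,i}_t(e)=Y_t^{\bL,i}\to Y^i_t>0$ by \eqref{uniform}. Hence $\Pi^\bL[\sa]\to\Pi[\sa]$ uniformly in $\sa$. It remains to show that, a.s., for each $i$,
\begin{equation}\label{L1}
\int_0^T\left|\frac{Y_t^{\bL,i}}{\eta^i_t}-\phi^i(T-t)-\zeta^i_t\right|\dd t\to0.
\end{equation}
Fix $A>1$, and consider first the range $\tau\le A/\Lambda^i$. The integral of $|\zeta^i|$ over this range tends to zero. The other two terms are $O(\Lambda^i)$, so the part $\tau\le\delta_i$ contributes $O(1/\Lambda^i)$. On $\delta_i<\tau\le A/\Lambda^i$, the quantities
\[
v_t,\qquad\omega(\tau),\qquad|m^i_t-\bar\eta^i|,\qquad|\eta^i_t-\bar\eta^i|,\qquad|K^i_t-K^i|/\Lambda^i
\]
tend to zero uniformly, by \eqref{mconv}. Lemma \ref{lem:inner} then gives $|Y^{\bL,i}/\eta^i-\phi^i|=o(\Lambda^i)$ uniformly there. So the range $\tau\le A/\Lambda^i$ contributes $o(1)$.

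For $\tau>A/\Lambda^i$ we use $0\le1/\tau-\phi^i(\tau)\le C/(\Lambda^i\tau^2)$, together with the bounds on $Y^i-Y^{\bL,i}$ in \eqref{outer} and \eqref{uniform}. The integrand in \eqref{L1} is then at most
\[
\frac{C}{\Lambda^i\tau^2}+C\min\Big\{\varrho(\tau),\frac1{\uL\tau^2}\Big\}.
\]
The first term integrates to at most $C/A$. The integral of the second tends to zero by dominated convergence. Letting $A\to\infty$ proves \eqref{L1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Part (ii) is contained in Lemma \ref{lem:outer}.

{\bf Step 1: the limit $P$.} The exponential factor of $X_t$ in \eqref{position} equals $\frac\tau T\exp(-\int_0^t\zeta_r^{\alpha_r}\dd r)$. Hence $X_t/\tau$ is bounded and converges to $\chi[\alpha]/T$. Moreover, $\tau Y^i_t$ is bounded and converges to $\bar\eta^i$, because $\tau\varrho(\tau)\to0$. Almost surely $\alpha$ is constant near $T$. Thus $Y_t^{\alpha_t}X_t$ converges boundedly to
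\begin{equation}\label{P}
P=\bar\eta^{\alpha_T}\chi[\alpha]/T.
\end{equation}
Lemma \ref{lem:mart}(iii) gives $\E[P\one_{\{\alpha_T=j\}}]\ge c$. This proves (i). Letting $t\nearrow T$ in Lemma \ref{lem:mart}(i), we also obtain
\begin{equation}\label{error-identity}
Y_0^{i_0}-Y_0^{\bL,i_0}=\E\big[PX^\bL_T\big].
\end{equation}

{\bf Step 2: the terminal position.} Fix a realization, let $i=\alpha_T$, and choose $h\in(0,T)$ such that $\alpha=i$ on $[T-h,T]$. For every $j$, $\phi^j(\tau)\to1/\tau$ uniformly on $[h,T]$. Therefore
\[
\exp\left(-\int_0^T\phi^{\alpha_t}(T-t)\dd t\right)\sim\frac hT\cdot\frac{\bar\eta^i/K^i}{h+\bar\eta^i/K^i}\sim\frac{\bar\eta^i}{TK^i}.
\]
Lemma \ref{lem:composite} and \eqref{P} give $K^{\alpha_T}X^\bL_T\to P$.

{\bf Step 3: the value.} By \eqref{rate} with $\Lambda=\uL$ and $b=T$,
\begin{equation}\label{Xbound}
X^\bL_T[\sa]\le C/\uL\qquad\text{for every path }\sa.
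\end{equation}
Since $\uL/K^{\alpha_T}\le C$, the variables $\uL\,|X^\bL_T-P/K^{\alpha_T}|$ are uniformly bounded, and they tend to zero by Step 2. Hence \eqref{error-identity} gives
\[
Y_0^{i_0}-Y_0^{\bL,i_0}=\E\big[P^2/K^{\alpha_T}\big]+o(1/\uL).
\]
The left-hand side is at least $c/\uL$ by Theorem \ref{thm:rough}(iii), so the equivalence follows.
\end{proof}

We return to $\bL=L\one_\cS$ with $D<\infty$. Define
\begin{equation}\label{kappa}
\kappa^i:=\begin{cases}1,&i\in\cS,\\[2pt] \displaystyle\sum_{j:\,d(j)=d(i)-1}q^{ij}\bar\eta^j,&i\notin\cS,\end{cases}\qquad\qquad\mathfrak c:=\E\left[\frac{P^2}{\kappa^{\alpha_T}}\one_{\{d(\alpha_T)=D\}}\right].
\end{equation}
We have $c\le\kappa^i\le C$, and $0<\mathfrak c<\infty$ by Theorem \ref{thm:sharp}(i).

\begin{corollary}\label{cor:sharp}
Let Assumptions \ref{ass1} and \ref{ass2} hold, let $D<\infty$, and let $\bL=L\one_\cS$. Along every sequence $L\to\infty$,
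\[
Y_0^{i_0}-Y_0^{\bL,i_0}\sim\frac{\mathfrak c}{\Lg_DL},\qquad\big(\Lg_{d(\alpha_T)}L\big)X^\bL_T\to\frac{P}{\kappa^{\alpha_T}}\quad\text{a.s.}
\]
If $D\ge1$, then also $V_\cS(0)-V_\cS(\varepsilon)\sim\mathfrak c/\Lg_D(1/\varepsilon)$ as $\varepsilon\downarrow0$.
\end{corollary}
\begin{proof}
If $i\to j$, then $d(j)\ge d(i)-1$. Hence \eqref{K} gives
\begin{equation}\label{Kasymp}
K^i/\Lg_{d(i)}L\to\kappa^i\qquad\text{uniformly}.
\end{equation}
The first two assertions now follow from Theorem \ref{thm:sharp}(iii).

For the last one, recall that $V_\cS(0)=Y_0^{i_0}$. If $L=Y_0^{i_0}/\varepsilon$, the position $X^\bL$ meets the tolerance $\varepsilon$, so $V_\cS(\varepsilon)\le Y_0^{\bL,i_0}$. On the other hand, $V_\cS(\varepsilon)\ge Y_0^{\bL,i_0}-L\varepsilon$ for every $L$. Here we take $L=1/(\varepsilon\log^2\varepsilon)$, for which $L\varepsilon=o(1/\Lg_D(1/\varepsilon))$. For both choices, $\Lg_DL\sim\Lg_D(1/\varepsilon)$.
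\end{proof}

\begin{remark}
(1) Let $\eta^i\equiv\eta$ be constant, $\lambda=0$ and $\nu=0$. Then $X_t=1-t/T$ and $P=\eta/T$. Suppose that $\ell\ge2$, that the chain starts at $\ell$ and moves from each $i\ge2$ to $i-1$ at rate $q$, with no other transitions, and that $\cS=\{1\}$. Corollary \ref{cor:sharp} reads
\[
\frac\eta T-Y_0^{\bL,\ell}\sim\frac{\eta\exp(-qT)}{q\,T^2\,\Lg_{\ell-1}L}.
\]
This is a Poisson example of the type considered in \cite{CDP}. For $\ell=2$, the formula can be checked by solving the Riccati equation by quadrature.

(2) Liquidation problems are related to branching processes; see Schied \cite{Schied}. Let the $\eta^i$ be constants, $\lambda=0$, $\nu=0$ and $D<\infty$. Consider the multitype Feller diffusion
\[
\mathrm d\Xi^j_t=\sum_iq^{ij}\Xi^i_t\dd t+\sqrt{2\Xi^j_t/\eta^j}\dd B^j_t,\qquad\Xi^j_0=\one_{\{j=i_0\}},
\]
driven by independent Brownian motions. It satisfies $\E[\exp(-\bL\cdot\Xi_T)]=\exp(-Y_0^{\bL,i_0})$ and $\mathbb P(\Xi_T=0)=\exp(-Y_0^{i_0})$. Subtracting these identities, and applying Corollary \ref{cor:sharp} and Karamata's Tauberian theorem \cite[Theorem 1.7.1$'$]{BGT}, we get
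\[
\mathbb P\Big(\Xi_T\ne0,\ \sum_{j\in\cS}\Xi^j_T\le\varepsilon\Big)\sim\frac{\mathfrak c\,\exp(-Y_0^{i_0})}{\Lg_D(1/\varepsilon)}\qquad\text{as }\varepsilon\downarrow0.
\]
\end{remark}

\subsection{The paths that pay the penalty}

Let $\bL=L\one_\cS$ and $1\le D<\infty$, and write $L_k:=\Lg_kL$. By Corollary \ref{cor:sharp}, on a fixed path that ends in $\cS$ the squared terminal position is at most of order $L^{-2}$. We now show that its expectation is much larger, and we identify the paths responsible.

On $\{\alpha_T\in\cS\}$ define
\[
\sigma_k:=T-\sup\{t\le T:d(\alpha_t)>k\},\qquad k=0,\dots,D-1.
\]
We put $\sigma_k:=\infty$ if this set is empty or if $\alpha_T\notin\cS$. A switch lowers $d$ by at most one. Hence, if $\sigma_k<\infty$, the chain jumps at time $T-\sigma_k$ from distance $k+1$ to a regime $j_k$ at distance $k$. In particular, the finite $\sigma_k$ correspond to distinct jumps. Set
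\[
\bar\sigma_k:=\frac{\kappa^{j_k}}{\bar\eta^{j_k}}\,L_k\,\sigma_k\quad\text{if }\sigma_k<\infty,\qquad\bar\sigma_k:=0\quad\text{otherwise}.
\]

\begin{theorem}\label{thm:cascade}
Let Assumptions \ref{ass1} and \ref{ass2} hold, let $1\le D<\infty$, and put $\Theta_L:=L_0L_1\cdots L_{D-1}L_D^2$. For every bounded continuous $\varphi:[0,\infty)^D\to\R$,
\[
\lim_{L\to\infty}\Theta_L\,\E\Big[(X^\bL_T)^2\one_{\{\alpha_T\in\cS\}}\varphi(\bar\sigma_0,\dots,\bar\sigma_{D-1})\Big]=\mathfrak c\int_{[0,\infty)^D}\varphi(u)\prod_{k=0}^{D-1}\frac{\mathrm du_k}{(1+u_k)^2}.
\]
In particular, $\E[(X^\bL_T)^2\one_{\{\alpha_T\in\cS\}}]\sim\mathfrak c/\Theta_L$. Under the probability measure whose density is proportional to the penalty paid, $\bar\sigma_0,\dots,\bar\sigma_{D-1}$ converge in law to independent variables with density $(1+u)^{-2}$.
\end{theorem}
\begin{proof}
Fix $A>1$ and $h\in(0,T)$. Let $L$ be so large that $L_D\ge\Lambda_*$ and $A/L_{D-1}<h$. Define the event
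\[
G:=\big\{L_k\sigma_k\le A\text{ for all }k<D,\text{ and $\alpha$ has exactly $D$ jumps in }(T-h,T]\big\}\subseteq\{\alpha_T\in\cS\}.
\]
The constants $C$ below do not depend on $A$ or $h$.

{\bf Step 1: a pathwise bound.} Let $\alpha_T\in\cS$. For $\tau<\sigma_k$, the current regime has effective penalty at least $L_k$. We apply \eqref{rate} with $\Lambda=L_k$ on the interval $1/L_k<\tau<\min\{\sigma_k,1/L_{k+1}\}$, if it is nonempty. We also apply it with $\Lambda=L_D$ on $1/L_D<\tau<T$. These intervals are disjoint, and $Y^\bL\ge0$ outside them. With $w(u):=\min\{1,u^{-2}\}$ and $w(\infty):=0$, this gives
\begin{equation}\label{pathwise}
(X^\bL_T)^2\le\frac{C}{L_D^2}\prod_{k=0}^{D-1}\left(w(L_k\sigma_k)+\frac{L_{k+1}^2}{L_k^2}\right).
\end{equation}

{\bf Step 2: the complement of $G$ is negligible.} By uniformization, the jump times of $\alpha$ can be realized as a subset of a Poisson process of rate $q^\star$. Hence, for nonnegative Borel functions $w_1,\dots,w_r$,
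\begin{equation}\label{factorial}
\E\left[\sum_{(t_1,\dots,t_r)}\prod_{k=1}^rw_k(T-t_k)\right]\le\prod_{k=1}^r\left(q^\star\int_0^Tw_k(\sigma)\dd\sigma\right),
\end{equation}
where the sum runs over the tuples of distinct jump times in $[0,T]$.

Expand the product in \eqref{pathwise}. We have $\int_0^\infty w(L_k\sigma)\dd\sigma=2/L_k$, while $L_{k+1}^2/L_k^2=o(1/L_k)$. By \eqref{factorial}, every term other than $\prod_kw(L_k\sigma_k)$ has expectation $o(\prod_{k<D}L_k^{-1})$.

The remaining term vanishes unless all $\sigma_k$ are finite. In that case, outside $G$, either $L_k\sigma_k>A$ for some $k$, or there is a further jump in $(T-h,T]$. In the first case we use \eqref{factorial} with $r=D$ and $\int_A^\infty w=1/A$. In the second we use it with $r=D+1$ and the additional function $\one_{[0,h)}$. We conclude that
\begin{equation}\label{negligible}
\limsup_{L\to\infty}\Theta_L\,\E\Big[(X^\bL_T)^2\one_{\{\alpha_T\in\cS\}\setminus G}\Big]\le C\Big(\frac1A+h\Big).
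\end{equation}

{\bf Step 3: the limit on $G$.} We condition on $\mathcal G_T$ and on the stopped path $\sa^\circ:=\alpha_{\cdot\wedge(T-h)}$. On $G$, the regime $j_D:=\alpha_{T-h}$ is at distance $D$. The chain then follows a route $j_D\to j_{D-1}\to\cdots\to j_0$ with $d(j_k)=k$. It enters $j_k$ at time $T-\sigma_k$, where $\sigma_k=s_k/L_k$ for some $s\in(0,A]^D$. Let $\sa$ be the path determined by $\sa^\circ$, the route and $s$. By independence and the Markov property, the conditional law of the route and $s$ on $G$ is
\begin{equation}\label{density}
\one_{\{\sigma_0<\cdots<\sigma_{D-1}\}}\exp\left(\int_{T-h}^Tq^{\sa_t\sa_t}\dd t\right)\prod_{k=0}^{D-1}\frac{q^{j_{k+1}j_k}\dd s_k}{L_k}.
\end{equation}

Fix the route and $s$, so that $\bar\sigma_k=\kappa^{j_k}s_k/\bar\eta^{j_k}$ does not depend on $L$, and let $L\to\infty$. The indicator in \eqref{density} is eventually one, and the exponential tends to $\exp(hq^{j_Dj_D})$. Moreover, $\chi[\sa]\to\chi[\sa^\circ]$, because $\varrho$ is integrable and $N$ has no atom near $T$. Put $\epsilon_k:=\bar\eta^{j_k}/K^{j_k}$ and $\sigma_{-1}:=0$. Then
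\[
\exp\left(-\int_0^T\phi^{\sa_t}(T-t)\dd t\right)\sim\frac hT\cdot\frac{\sigma_{D-1}+\epsilon_D}{h+\epsilon_D}\prod_{k=0}^{D-1}\frac{\sigma_{k-1}+\epsilon_k}{\sigma_k+\epsilon_k}.
\]
By \eqref{Kasymp}, $L_k\epsilon_k\to\bar\eta^{j_k}/\kappa^{j_k}$. Hence $\sigma_{k-1}/\epsilon_k\to0$ for $k\le D$, and $\sigma_k/\epsilon_k\to\bar\sigma_k$ for $k<D$. Lemma \ref{lem:composite}, which is uniform in the path, gives
\[
L_DX^\bL_T[\sa]\to\frac{\bar\eta^{j_D}\chi[\sa^\circ]}{T\kappa^{j_D}}\prod_{k=0}^{D-1}\frac1{1+\bar\sigma_k}.
\]
The left-hand side is bounded by \eqref{Xbound}, so we may pass to the limit under the integral against \eqref{density} and under the expectation.

Let $G_h$ be the event that $\alpha$ does not jump in $(T-h,T]$. Its conditional probability is $\exp(hq^{j_Dj_D})$, and $\alpha=\sa^\circ$ on it. In view of \eqref{P}, we obtain
\[
\lim_{L\to\infty}\Theta_L\,\E\big[(X^\bL_T)^2\one_G\,\varphi(\bar\sigma)\big]=\E\left[\one_{G_h\cap\{d(\alpha_T)=D\}}\frac{P^2}{(\kappa^{\alpha_T})^2}\sum_{\text{routes}}\int_{(0,A]^D}\varphi(\bar\sigma)\prod_{k=0}^{D-1}\frac{q^{j_{k+1}j_k}\dd s_k}{(1+\bar\sigma_k)^2}\right],
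\]
where the routes start at $j_D=\alpha_T$.

{\bf Step 4: summing over the routes.} Let $A\to\infty$ and $h\downarrow0$, using \eqref{negligible} and dominated convergence. The substitution $u_k=\kappa^{j_k}s_k/\bar\eta^{j_k}$ turns the sum over routes into
\[
\left(\sum_{\text{routes}}\ \prod_{k=0}^{D-1}\frac{q^{j_{k+1}j_k}\,\bar\eta^{j_k}}{\kappa^{j_k}}\right)\int_{[0,\infty)^D}\varphi(u)\prod_{k=0}^{D-1}\frac{\mathrm du_k}{(1+u_k)^2}.
\]
By \eqref{kappa}, $\kappa^{j_0}=1$ and the sum over $j_0$ equals $\kappa^{j_1}$. If $D\ge2$, this cancels the next denominator, and we sum over $j_1$. Continuing in this way, the expression in parentheses equals $\kappa^{j_D}=\kappa^{\alpha_T}$. The definition of $\mathfrak c$ completes the proof.
\end{proof}

\section{Conclusion}

We have determined how a terminal penalty spreads through the BSDE system of \cite{FSX}: each switch that separates a regime from the penalized ones replaces the penalty by its logarithm. If the penalized regimes can be reached from every regime, constraining them costs as much as constraining all regimes. However, the penalty needed to approximate that cost is a tower of exponentials whose height is the largest graph distance. These conclusions need only Assumption \ref{ass1}. Under a Dini condition on the price impact, we also found the exact error, the unsold position and the law of the switches through which the penalty is paid. Without that condition, we do not claim that the exponent $\mu$ in Theorem \ref{thm:rough} is optimal. Non-quadratic costs and infinitely many regimes are not treated here.

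\appendix
\section{Proof of Proposition \ref{prop:comparison}}

(i) Let $\Gamma_r:=\exp(-\int_t^ra_u\dd u)\prod(1-\vartheta_u(e))$, where the product runs over the atoms $(u,e)$ of $N$ with $t<u\le r$. Then $0\le\Gamma\le1$. If $F$ is the driver of $U$, It\^o's formula shows that the drift of $\Gamma U$ is
\[
-\Gamma\Big(F+aU+\int_\cE\vartheta\,\widehat U\dd\nu\Big)=-\Gamma H.
\]
The local martingale $\Gamma U+\int_t^\cdot\Gamma H\dd r$ has an integrable supremum, so it is a martingale.

(ii) Let $\Delta:=V-U$. Since $g^i$ is nondecreasing and $1$-Lipschitz, $g^i(\widehat V^i)-g^i(\widehat U^i)=\vartheta^i\widehat\Delta^i$ for a predictable $\vartheta^i$ with values in $[0,1]$. The driver of $\Delta^i$ therefore has the form required in (i), with
\[
a^i=\frac{U^i+V^i}{\eta^i}-q^{ii}\ge0,\qquad H^i\ge\sum_{j\ne i}q^{ij}\Delta^j.
\]
Apply (i) on $[r,s]$, take negative parts and expectations, and sum over $i$. This gives
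\[
\sum_i\E\big[(\Delta^i_r)^-\big]\le C\int_r^s\sum_i\E\big[(\Delta^i_u)^-\big]\dd u,\qquad r\in[t,s].
\]
Gronwall's lemma and right-continuity imply $\Delta^i\ge0$.

(iii) Put $M:=\max_iL^i+\lambda^\star T$, and replace $(U^i)^2$ in \eqref{driver} by $\min\{(U^i)^+,M\}^2$. The modified system is Lipschitz, so it has a square integrable solution with terminal value $\bL$ by \cite[Theorem 2.1]{BBP}. The proof of (ii) applies to the modified system without any assumption of sign or boundedness. Indeed, $U^i+V^i$ is then replaced by a difference quotient with values in $[0,2M]$. Comparison with $0$ and with $\max_iL^i+\lambda^\star(T-t)$ shows that all components of the solution lie in $[0,M]$. Hence it solves \eqref{BSDE}. Uniqueness follows from (ii).\hfill$\square$

\begin{thebibliography}{99}

\bibitem{AKPP} J.~Ackermann, T.~Kruse, P.~Petrov and A.~Popier. Matrix Riccati BSDEs with singular terminal condition and stochastic LQ control with linear terminal constraint. arXiv:2601.03747, 2026.

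\bibitem{AKP} J.~Ackermann, T.~Kruse and A.~Popier. Time discretization of BSDEs with singular terminal condition using asymptotic expansion. arXiv:2603.01838, 2026.

\bibitem{AJK} S.~Ankirchner, M.~Jeanblanc and T.~Kruse. BSDEs with singular terminal condition and a control problem with constraints. {\it SIAM J. Control Optim.}, 52(2):893--913, 2014.

\bibitem{BSV} P.~Bank, H.~M.~Soner and M.~Vo\ss. Hedging with temporary price impact. {\it Math. Financ. Econ.}, 11(2):215--239, 2017.

\bibitem{BV} P.~Bank and M.~Vo\ss. Linear quadratic stochastic control problems with stochastic terminal constraint. {\it SIAM J. Control Optim.}, 56(2):672--699, 2018.

\bibitem{BBP} G.~Barles, R.~Buckdahn and E.~Pardoux. Backward stochastic differential equations and integral-partial differential equations. {\it Stochastics Stochastics Rep.}, 60:57--83, 1997.

\bibitem{BGT} N.~H.~Bingham, C.~M.~Goldie and J.~L.~Teugels. {\it Regular Variation}. Cambridge University Press, 1987.

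\bibitem{CDP} D.~Cacitti-Holland, L.~Denis and A.~Popier. Continuity problem for BSDE and IPDE with singular terminal condition. {\it J. Math. Anal. Appl.}, 2025.

\bibitem{FRSX} G.~Fu, J.~Ruf, X.~Shi and Z.~Q.~Xu. Multi-asset liquidation in dark pools with adverse selection. arXiv:2607.27019, 2026.

\bibitem{FSX} G.~Fu, X.~Shi and Z.~Q.~Xu. A system of BSDEs with singular terminal values arising in optimal liquidation with regime switching. arXiv:2412.19058, 2024.

\bibitem{GHS} P.~Graewe, U.~Horst and E.~S\'er\'e. Smooth solutions to portfolio liquidation problems under price-sensitive market impact. {\it Stochastic Process. Appl.}, 128(3):979--1006, 2018.

\bibitem{GP} P.~Graewe and A.~Popier. Asymptotic approach for backward stochastic differential equation with singular terminal condition. {\it Stochastic Process. Appl.}, 133:247--277, 2021.

\bibitem{HSX} Y.~Hu, X.~Shi and Z.~Q.~Xu. Comparison theorems for multi-dimensional BSDEs with jumps and applications to constrained stochastic linear-quadratic control. arXiv preprint, 2023.

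\bibitem{KP} T.~Kruse and A.~Popier. Minimal supersolutions for BSDEs with singular terminal condition and application to optimal position targeting. {\it Stochastic Process. Appl.}, 126(9):2554--2592, 2016.

\bibitem{Popier06} A.~Popier. Backward stochastic differential equations with singular terminal condition. {\it Stochastic Process. Appl.}, 116(12):2014--2056, 2006.

\bibitem{Schied} A.~Schied. A control problem with fuel constraint and Dawson--Watanabe superprocesses. {\it Ann. Appl. Probab.}, 23(6):2472--2499, 2013.

\end{thebibliography}

\end{document}
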